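\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\cN}{\mathcal N}
\newcommand{\cD}{\mathcal D}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cT}{\mathcal T}
\newcommand{\br}{\mathbf r}
\newcommand{\bz}{\mathbf z}
\newcommand{\bh}{\mathbf h}
\newcommand{\bx}{\mathbf x}
\newcommand{\eps}{\varepsilon}

\title{\textsf{The price of reaching a quantum capacity threshold with symmetry}}
\author{Claude}
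\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Codes in the symmetric subspace are known to reach the quantum capacity threshold $p_*=(1-1/\sqrt2)/2$ of the independent X-Z channel. We determine how much they transmit as they approach it. Let $A=\pi^2/2^{13/4}$. As $p\uparrow p_*$, the best coherent information per channel use in the symmetric subspace, over all lengths and ranks, is
\[
\exp\Big(-\exp\frac{A+o(1)}{\sqrt{p_*-p}}\Big).
\]
The same doubly exponential law holds for any fixed number of symmetric blocks, however they are entangled. Yet symmetric codes are essentially the shortest that work. The least length at which any input has positive coherent information is $\exp((A+o(1))/\sqrt{p_*-p})$, and rank two symmetric states attain it up to a polylogarithmic factor. Our codes also apply to the depolarizing and 2-Pauli channels, while our upper bounds concern the independent X-Z channel only. For its unrestricted quantum and private capacities we prove a singly exponential upper bound.
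\end{abstract}

\section{Introduction}

A channel has positive quantum capacity exactly when some input to finitely many copies of it has positive coherent information \cite{Llo97,Dev05}. Coherent information is superadditive, so a longer input can tolerate more noise than a shorter one \cite{DSS98}. Lower bounds on noise thresholds are proved by exhibiting such inputs, which we call codes. A code comes with three numbers: the noise it tolerates, its length, and its rate, meaning its coherent information per channel use. Little is known about how the last two must behave when the first approaches the threshold.

The question is sharpest for codes in the symmetric subspace. Agarwal et al.\ \cite{AKL26} optimized rank two symmetric states numerically and obtained record thresholds for three Pauli channels. Their thresholds were read off where the coherent information fell to $10^{-7}$. They rose slowly with the length and showed no peak. For one of the three, the independent X-Z channel, symmetric codes are now known to reach the true threshold \cite{ABL26b}. Two questions remain. Could other codes get there at much shorter lengths? And how much can a symmetric code transmit once it gets there? We answer both, with the exact leading constant.

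\subsection{Previous Work}

We describe a Pauli channel by its probabilities $(p_I,p_X,p_Y,p_Z)$. The independent X-Z channel is $((1-p)^2,p(1-p),p^2,p(1-p))$, the 2-Pauli channel is $(1-2p,p,0,p)$, and the depolarizing channel is $(1-3p,p,p,p)$. The first is antidegradable for $p_*\le p\le 1/2$, where $p_*=(1-1/\sqrt2)/2\approx0.14645$. The upper bound of Smith and Smolin \cite{SS08} on its capacity vanishes linearly at $p_*$.

Early lower bounds on the thresholds came from concatenated repetition codes \cite{DSS98,SS07,FW08}. Bhalerao and Leditzky \cite{BL25} turned to permutation invariant inputs, and \cite{AKL26} reached $p=0.118371$ for the independent X-Z channel at length $30$. Ahmed et al.\ \cite{ABL26a} found that long symmetric codes see a bosonic Gaussian channel. Mele et al.\ \cite{MCF26} proved that a single-mode Gaussian channel has positive capacity unless it is antidegradable. They ask how fast the capacity vanishes at that point. Ahmed et al.\ \cite{ABL26b} gave another proof and transferred it to qubits, showing that $p_*$ is the exact threshold of the independent X-Z channel. The transfer goes through a limit of long codes.

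In the other direction, Baghali Khanian, Leung and Smith \cite{KLS26} showed that the advantage in rate of permutation invariant inputs disappears as their length grows. This leaves open the size of the best rate at finite length. Cubitt et al.\ \cite{CEM15} showed that arbitrarily many uses may be needed to detect capacity, using specially built channels of growing dimension.

\subsection{Our Results}

The three channels above multiply both $X$ and $Z$ by a common factor $\eta$. It equals $1-2p$ for the first two and $1-4p$ for the third. For $1/\sqrt2<\eta<1$ define $\kappa$, $\tau>0$ and $\Lambda$ by
\begin{equation}\label{eq:params}
\kappa=\frac{\eta^2}{1-\eta^2}=\cosh\tau,\qquad \Lambda=\frac{\pi^2}{2\tau}.
\end{equation}
For the independent X-Z channel, $\tau^2=16\sqrt2\,(p_*-p)+O((p_*-p)^2)$, and so
\begin{equation}\label{eq:A}
\Lambda=\frac{A}{\sqrt{p_*-p}}+o(1),\qquad A=\frac{\pi^2}{2^{13/4}}\approx1.037 .
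\end{equation}

Our main result is Theorem~\ref{thm:rate}. Let $R_M$ be the best rate, on the independent X-Z channel, of an input supported on a tensor product of at most $M$ symmetric subspaces. Its length, its rank and the entanglement between blocks are unrestricted. For all sufficiently small $\tau$ and all $M$,
\[
\exp\big(-\tau^{-12}e^{\Lambda}\big)\le R_1\le R_M\le2\exp\big(-\tau^{49}e^{\Lambda}/M^2\big).
\]
Hence $\ln\ln(1/R_M)\sim A/\sqrt{p_*-p}$, even if $M$ grows like $e^{o(\Lambda)}$. Put differently, a search over symmetric codes that only detects rates above $r$ stops at $p_*-(A^2+o(1))/(\ln\ln(1/r))^2$ as $r\to0$, whatever lengths it examines.

Our second result compares symmetric codes with all codes. For the same channel and small $\tau$, no input of length $n\le\tau^5e^\Lambda$ has positive coherent or private information (Theorem~\ref{thm:length}). For every $n\ge\tau^{-11}e^\Lambda$, some rank two symmetric state has positive coherent information (Theorem~\ref{thm:code}). So the best threshold at length $n$ is $p_*-(A^2+o(1))/\ln^2n$, and the ansatz of \cite{AKL26} attains it. The construction also gives lower bounds for the other two channels.

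Finally, for every $0<p<p_*$ the quantum and private capacities of the independent X-Z channel are at most $8\pi/\sinh\Lambda$ nats (Theorem~\ref{thm:cap}). They therefore vanish faster than any power of $p_*-p$. We do not determine whether the unrestricted capacity is singly or doubly exponentially small. The powers of $\tau$ above are not optimized, and the asymptotic results make no numerical prediction at the lengths studied in \cite{AKL26}.

Several ideas come from earlier work. Our entropy estimate for the codes follows \cite{ABL26b}: one test separates two mirror-image codewords, and an outcome of a second test leaves the environment uncertain. Superposing many scales is the idea of \cite{MCF26}. Our upper bounds move the receiver's observables to the environment by maps that are not completely positive, as Zhu and Wang \cite{ZW26} did for a qutrit channel. Related comparisons of a channel with its complement appear in \cite{Wat12,BLL26}. The new ingredients are a complex family of such maps, a way to use them although the capacity is positive, and a low degree approximation of noisy permutation invariant observables.

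\section{Background}

Logarithms are natural. The letters $C,c$ denote positive absolute constants, which may change between occurrences. ``Small $\tau$'' means $0<\tau<\tau_0$ for an absolute constant $\tau_0$. In particular it implies $\eta<0.72$.

\subsection{Quantum Capacity}

Let $V:A^n\to B^nE^n$ be a Stinespring isometry of $\cN^{\otimes n}$. For an input operator $\rho$, write $\rho_B$ and $\rho_E$ for the marginals of $V\rho V^\dagger$. We call the receiver Bob and the environment Eve. The coherent information is $I_c(\rho)=S(\rho_B)-S(\rho_E)$, and it vanishes on pure states. The private information of an ensemble $\{p_x,\rho_x\}$ with average $\rho$ is the difference of Bob's and Eve's Holevo quantities:
\begin{equation}\label{eq:private}
\sum_xp_x\big[D(\rho_{x,B}\|\rho_B)-D(\rho_{x,E}\|\rho_E)\big]=I_c(\rho)-\sum_xp_xI_c(\rho_x).
\end{equation}
For an ensemble of pure states this equals $I_c(\rho)$. Dividing by $n$ and taking suprema gives the quantum capacity $\mathcal Q$ and the private capacity $\mathcal P\ge\mathcal Q$ \cite{Llo97,Dev05}.

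Let a state $\varrho$ have eigenvalues $\lambda_i$, and let $s$ be Hermitian and supported on the support of $\varrho$. In an eigenbasis of $\varrho$, put
\[
g_\varrho(s)=\sum_{\lambda_i,\lambda_j>0}|s_{ij}|^2\,\frac{\ln\lambda_i-\ln\lambda_j}{\lambda_i-\lambda_j}.
\]
Here and below, quotients with $\lambda_i=\lambda_j$ are defined by continuity. The second derivative of $S$ in the direction $s$ is $-g_\varrho(s)$. So the second derivative of $I_c$ at $\rho$ in the direction $\xi$ is $g_{\rho_E}(\xi_E)-g_{\rho_B}(\xi_B)$.

\subsection{Representation Theory}

An \emph{$M$-block symmetric space} is $\cH=\bigotimes_{b=1}^M\mathrm{Sym}^{n_b}(\mathbb C^2)$ with $\sum_bn_b=n$. Its dimension is $\prod_b(n_b+1)\le(n+1)^M$. We use two consequences of Schur-Weyl duality; see \cite{Har13,BL25}.
\begin{enumerate}[label=(S\arabic*),noitemsep]
\item The projector onto $\cH$ is $\dim\cH$ times an average of the pure states $\bigotimes_b\ket{\phi_b}\bra{\phi_b}^{\otimes n_b}$.
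\item Let $\cA$ be the algebra of operators that commute with all permutations within the blocks. It is a direct sum of full matrix algebras of size at most $\dim\cH$. It has a basis of at most $(n+1)^{3M}$ matrix units, each a tensor product over the blocks.
\end{enumerate}
If $\rho$ is supported on $\cH$, then $\rho_B\in\cA$.

\subsection{Analytic Functions}

Let $\Sigma=\{0\le\Re\zeta\le1\}$. We call $\zeta=it$ its left line and $\zeta=1+it$ its right line. A bounded analytic function $F$ on the interior has boundary values almost everywhere \cite{Gar07}. For $0<a<1$ it satisfies $F(a)=\int F\,d\mu_a$, where $\mu_a$ is the probability measure given on both lines by
\begin{equation}\label{eq:poisson}
d\mu_a=\frac{\sin\pi a}{4\,|\sin(\pi(\zeta-a)/2)|^2}\,dt .
\end{equation}

\section{Constructing Symmetric Codes}

We build the codewords as superpositions of tensor power states along a curve. The next lemma, proved in Appendix~\ref{app}, provides the curve. For $z=x+iy$ let
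\[
u_0(z)=x^2-\theta^2y^2,\qquad u_1(z)=y^2-\theta^2x^2,\qquad\theta^2=2\eta^2-1=\tanh^2(\tau/2).
\]

\begin{lemma}\label{lem:curve}
For small $\tau$ there are $a\in(0,1)$ and a bounded analytic function $z$ on $\Sigma$ with the following properties. We have $z(a)=0$, and $\Re z\ge0$ on the right line. If $u=u_j(z)+|z|^4/2$ on the line $\Re\zeta=j$, then
\[
\bar u:=\int u\,d\mu_a\le-c\,\tau^9e^{-\Lambda}.
\]
\end{lemma}

\begin{theorem}\label{thm:code}
Let $\cN$ be a qubit channel with $\cN^\dagger(X)=\eta X$ and $\cN^\dagger(Z)=\eta Z$, where $\eta>1/\sqrt2$ and $\tau$ is small. For every $n\ge\tau^{-11}e^\Lambda$ there is a rank two state $\rho$ on $\mathrm{Sym}^n(\mathbb C^2)$ with $I_c(\rho)\ge8^{-n}/16$.
\end{theorem}

\begin{proof}
Let $\Pi_+,\Pi_-,\Pi_0$ be Bob's projectors onto $\sum_iX_i\ge0$, onto $\sum_iX_i\le0$, and onto $|\sum_iZ_i|\le1$. For an input vector put $\|\psi\|_\star=\|\Pi_\star V\psi\|$. Every string of $X$ or $Z$ outcomes has probability at least $((1-\eta)/2)^n$, so
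\begin{equation}\label{eq:floor}
\|\psi\|_\star^2\ge8^{-n}\|\psi\|^2 .
\end{equation}

Take a unit vector $e$ with $Ye=e$, and let $\ket z=(e+zXe)^{\otimes n}$. Write $\chi=e^{\otimes n}$. On the normalized input $\ket z$, Bob's $X$ outcomes are independent with mean $2\eta x/(1+|z|^2)$. His $Z$ outcomes are independent with mean $\pm2\eta y/(1+|z|^2)$. A sum of $n$ independent signs of mean $\mu\in[0,3/4]$ is nonpositive with probability at most $(1-\mu^2)^{n/2}$. It lies in $[-1,1]$ with probability at most twice that. Therefore
\begin{equation}\label{eq:tails}
\|\ket z\|_0^2\le2e^{n(u_0(z)+|z|^4/2)},\qquad \|\ket z\|_-^2\le e^{n(u_1(z)+|z|^4/2)}\quad\text{if }x\ge0 .
\end{equation}
Also $\|\chi\|_0^2\ge1/(n+1)$.

Let $G$ be the analytic function whose real part is the Poisson extension of $u$, normalized by $G(a)=\bar u$. The function $F(\zeta)=e^{n(\bar u-G(\zeta))/2}\ket{z(\zeta)}$ is bounded and analytic, so $\chi=F(a)=\int F\,d\mu_a$. Let $\psi_+$ be the part of this integral over the right line. With $\beta=e^{n\bar u}$, the bounds \eqref{eq:tails} give
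\[
\|\psi_+-\chi\|_0^2\le2\beta,\qquad\|\psi_+\|_-^2\le\beta .
\]
Our assumption on $n$ gives $n/\ln n\ge c\tau^{-10}e^\Lambda$, so $\beta\le n^{-3}$. Put $\psi_-=Y^{\otimes n}\psi_+$. The unitary $Y^{\otimes n}$ fixes $\chi$, preserves $\|\cdot\|_0$, and exchanges $\|\cdot\|_+$ with $\|\cdot\|_-$.

Let $W=\|\psi_\pm\|^2$. Send $\psi_\pm/\sqrt W$ according to a uniform label $L$, and let $\rho$ be the average input. By \eqref{eq:private}, $I_c(\rho)=S(L|E)-S(L|B)$.

Bob can guess $L$ from the sign of $\sum_iX_i$ with error at most $q=\|\psi_+\|_-^2/W$. Since $8^{-n}\le q\le\beta/W$, Fano's inequality gives $S(L|B)\le q(1-\ln q)\le4n\beta/W$.

For Eve, let Bob measure $\{\Pi_0,I-\Pi_0\}$ and tell her the result. This can only lower her uncertainty. The outcome $\Pi_0$ has the same probability $q_0=\|\psi_+\|_0^2/W$ for both labels. The vectors $\Pi_0V\psi_\pm$ lie within $\sqrt{2\beta}$ of $\Pi_0V\chi$, and $n$ is large. Hence $q_0\ge1/(2(n+1)W)$, and the two normalized vectors have overlap at least $1/2$. Their Holevo quantity is thus at most the binary entropy $h(1/4)<\ln2-1/8$, and discarding $B^n$ cannot increase it. So $S(L|E)\ge q_0/8$, and
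\[
I_c(\rho)\ge q_0/8-4n\beta/W\ge q_0/16\ge8^{-n}/16,
\]
using \eqref{eq:floor} in the last step.
\end{proof}

\section{Lifting Observables to the Environment}

From now on $\cN$ is the independent X-Z channel with $0<p<p_*$. Eve cannot simulate Bob. She can, however, reproduce the mean of each of his observables, and there is a complex parameter in how she does it.

\begin{lemma}\label{lem:lift}
There are a Stinespring isometry $V$ of $\cN^{\otimes n}$, operators $D,U$ on $B^nE^n$, and unital linear maps $J_m:L(B^n)\to L(E^n)$ for $m\in\mathbb C$, with the following properties. The operator $D$ is Hermitian, its spectrum lies in $\{0,\dots,2n\}$, and its kernel is the range of $V$. The operator $U$ is unitary, commutes with $D$, and satisfies $UV=V$. The map $J_m$ is a polynomial in $m$ of degree at most $2n$, and
\begin{equation}\label{eq:lift}
J_m(O)\,V=U\,m^D\,O\,V,\qquad J_m(O)^\dagger=J_{2\kappa-\bar m}(O^\dagger).
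\end{equation}
\end{lemma}

\begin{proof}
It suffices to treat $n=1$, then take tensor products and add the operators $D$. Put
\[
\ket\phi=\sqrt{1-p}\ket0+\sqrt p\ket1,\qquad\ket{\phi^\perp}=-\sqrt p\ket0+\sqrt{1-p}\ket1,\qquad\eta_\perp=\sqrt{1-\eta^2}.
\]
The channel appends $\ket\phi\ket\phi$ and applies the unitary $\sum_{a,b}X^aZ^b\otimes\ket{ab}\bra{ab}$. Conjugate everything by this unitary. Then $V=I\otimes\ket\phi\ket\phi$, and Bob's operator $X^aZ^b$ becomes $X^aZ^b\otimes Z^b\otimes Z^a$. Eve's operators are those that commute with all of Bob's.

Define
\[
G_m=\frac{\eta}{\eta_\perp}X-i\eta_\perp(m-\kappa)Y,\qquad J_m(X^aZ^b)=X^aZ^b\otimes G_m^a\otimes G_m^b\qquad(a,b\in\{0,1\}).
\]
Since $G_m$ anticommutes with $Z$, these are Eve's operators. The identity $G_m^\dagger=G_{2\kappa-\bar m}$ gives the second part of \eqref{eq:lift}. Direct calculation shows
\[
Z\ket\phi=\eta\ket\phi-\eta_\perp\ket{\phi^\perp},\qquad G_m\ket\phi=\eta\ket\phi+m\eta_\perp\ket{\phi^\perp}.
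\]
So the first part holds if $D$ counts the ancillas in the state $\phi^\perp$, and $U$ is $(-1)^D$ times the swap of the two ancillas.
\end{proof}

By \eqref{eq:lift}, the map $J_m$ does not increase the expectation of $O^\dagger O$ when $|m|\le1$. It does not increase that of $OO^\dagger$ when $|2\kappa-m|\le1$. These two disks touch at $p_*$ and are disjoint for $p<p_*$. We join them by a meromorphic function on $\Sigma$. For $\tilde\tau\ge\tau$ let $r=\kappa/\cosh\tilde\tau$ and $\tilde\Lambda=\pi^2/(2\tilde\tau)$, and set
\[
m(\zeta)=r\,\frac{\cosh\tilde\tau(\zeta+\frac12)}{\cosh\tilde\tau(\zeta-\frac12)},\qquad
b(\zeta)=\prod_{j\ge0}\frac{\cosh((2j+1)\tilde\Lambda)-\sin\pi\zeta}{\cosh((2j+1)\tilde\Lambda)+\sin\pi\zeta}.
\]
We have $m(\zeta)+m(1-\zeta)=2\kappa$. Hence $m(\frac12)=\kappa$ and $|m(it)|=|2\kappa-m(1+it)|=r$. Since $\Re\sin\pi\zeta\ge0$ on $\Sigma$, we also have there
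\begin{equation}\label{eq:b}
|b(\zeta)|\le1,\qquad|1-b(\zeta)|\le\sum_{j\ge0}\frac{2|\sin\pi\zeta|}{\cosh((2j+1)\tilde\Lambda)}\le\frac{2|\sin\pi\zeta|}{\sinh\tilde\Lambda}.
\end{equation}
The poles of $m$ are simple and lie at $\frac12\pm i(2j+1)\tilde\Lambda/\pi$, where $b$ vanishes. So $bm$ is analytic on $\Sigma$. It is bounded by the maximum principle, because $m$ is uniformly bounded on the two lines and on the segments $\Im\zeta\in(\pi/\tilde\tau)\mathbb Z$. The distance to the first pole is the source of the constant $\Lambda$.

A first consequence follows by interpolation, in the manner of Uhlmann's proof of data processing \cite{Uhl77}.

\begin{theorem}\label{thm:cap}
For the independent X-Z channel with $0<p<p_*$, we have $\mathcal Q\le\mathcal P\le8\pi/\sinh\Lambda$.
\end{theorem}

\begin{proof}
Take $\tilde\tau=\tau$. Let $\rho,\sigma$ be full rank inputs and $0<a<1$. Put $q_B=\Tr\rho_B^{1-a}\sigma_B^a$, and define $q_E$ likewise. Let
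\[
F(\zeta)=\sigma_B^{(a-\zeta)/2}\rho_B^{(\zeta-a)/2},\qquad G(\zeta)=b(\zeta)^{2n}J_{m(\zeta)}(F(\zeta)).
\]
The function $G$ is bounded and analytic on $\Sigma$. By \eqref{eq:lift}, $\Tr\rho_EG^\dagger G\le\Tr\rho_BF^\dagger F=q_B$ on the left line, and $\Tr\sigma_EGG^\dagger\le\Tr\sigma_BFF^\dagger=q_B$ on the right line. By Cauchy-Schwarz, the function
\[
\Tr\big[G(\zeta)\,\rho_E^{1-(a+\zeta)/2}\sigma_E^{(a+\zeta)/2}\big]
\]
has modulus at most $\sqrt{q_Bq_E}$ on both lines. Its value at $a$ is $b(a)^{2n}q_E$, so $b(a)^{4n}q_E\le q_B$. Take logarithms, divide by $a$, and let $a\to0$. With \eqref{eq:b} this gives
\[
D(\rho_B\|\sigma_B)\le D(\rho_E\|\sigma_E)+8\pi n/\sinh\Lambda.
\]
The claim follows from \eqref{eq:private} and continuity of the private information.
\end{proof}

For the finer bounds we combine different values of $m$. Given a linear functional $L$ on $\mathbb C[m]$, let $J_L$ be the result of applying $L$ to the polynomial $J_m$. Then
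\begin{equation}\label{eq:JL}
J_L(O)V=U\,L(m^D)\,OV,\qquad J_L(O)^\dagger=J_{L^*}(O^\dagger),\qquad L^*(m^k):=\overline{L((2\kappa-m)^k)}.
\end{equation}
If $L(1)=1$, then $V^\dagger J_L(O)V=V^\dagger OV$. Write
\[
\ell(t)=\min(10,\,C\tau^4e^{\pi|t|}),
\]
with a sufficiently large fixed constant $C$.

\begin{lemma}\label{lem:L}
Let $\tau$ be small and $d=\lfloor\tau^4e^\Lambda\rfloor$. There are functionals $L^\circ$ and $L_\zeta$, $\zeta\in\Sigma$, that take the value $1$ at the constant $1$, such that each $L_\zeta(m^k)$ is bounded and analytic on $\Sigma$, and:
\begin{enumerate}[label=(\roman*),noitemsep]
\item $(L^\circ)^*=L^\circ$, and $|L^\circ(m^k)|\le5$ for $k\le d$;
\item $|L_{it}(m^k)|$ and $|L^*_{1+it}(m^k)|$ are at most $1-\tau^3+\ell(t)$ for $1\le k\le d$;
\item all three quantities are at most $11\cdot4^k$ for every $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\tilde\tau$ so that $r=1-\tau^3$. Then $\tilde\tau=\tau+O(\tau^2)$ and $\tilde\Lambda=\Lambda+O(1)$. We first work with polynomials of degree at most $d$.

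Call a real polynomial $P$ \emph{odd} if $P(2\kappa-m)=-P(m)$. Suppose $P$ is odd, and let $\alpha$ be the sum of the absolute values of the coefficients of $1+P$. Then $|1+P|\le\alpha$ for $|m|\le1$, and $|1-P|\le\alpha$ for $|2\kappa-m|\le1$. So $|1-P^2|\le\alpha(2+\alpha)$ on both disks. Apply the maximum principle to $b^{2d}\,(1-P(m(\zeta))^2)$ at $\zeta=\frac12$, where $P(\kappa)=0$. With \eqref{eq:b}, it gives $\alpha(2+\alpha)\ge b(\frac12)^{2d}\ge\frac12$, so $\alpha\ge1/5$. By the Hahn-Banach theorem, there is a real functional $L^\circ$ that vanishes on odd polynomials, with $L^\circ(1)=1$ and $|L^\circ(m^k)|\le5$. This proves (i).

Now put
\[
L_\zeta(P)=b(\zeta)^dP(m(\zeta))+(1-b(\zeta)^d)L^\circ(P).
\]
Both quantities in (ii) are at most $r^k+5|1-b^d|$, and $5|1-b^d|\le\ell(t)$ by \eqref{eq:b}.

Extend each functional by letting it vanish on $(m-\kappa)^j$ for $j>d$. This extension commutes with $L\mapsto L^*$. If $|L(m^k)|\le11$ for $k\le d$, then $|L((m-\kappa)^j)|\le11(1+\kappa)^j$ for all $j$. Hence $|L(m^k)|\le11(1+2\kappa)^k$ for all $k$, which proves (iii).
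\end{proof}

\section{Bounding Coherent Information}

We will show that good lifts make $I_c$ convex, up to an error that we control. We start by expressing $g$ through functions on $\Sigma$. The formula is an infinitesimal relative of Kosaki's variational expression for the relative entropy \cite{Kos86}. Let
\[
w_0(t)=\frac{\pi}{4\sinh^2(\pi t/2)},\qquad w_1(t)=\frac{\pi}{4\cosh^2(\pi t/2)} .
\]
A \emph{trial function} is an operator valued analytic function $F$ on $\Sigma$ of polynomial growth, with $F(0)=0$. Writing $F_0=F(it)$ and $F_1=F(1+it)$, define
\[
\Phi_{\varrho,s}(F)=\int\Big(2\Re\Tr[sF_1]\,w_1-\Tr[\varrho F_0^\dagger F_0]\,w_0-\Tr[\varrho F_1F_1^\dagger]\,w_1\Big)dt .
\]

\begin{lemma}\label{lem:var}
Every trial function has $\Phi_{\varrho,s}(F)\le g_\varrho(s)/2$. If $\varrho$ has full rank, equality holds for
\begin{equation}\label{eq:f}
f(\zeta)_{ij}=s_{ij}\,\frac{1-e^{-\omega\zeta/2}}{\lambda_i-\lambda_j},\qquad\omega=\omega_{ij}=\ln(\lambda_i/\lambda_j).
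\end{equation}
\end{lemma}

\begin{proof}
The functional is a sum over matrix entries. Entries with $\lambda_i\lambda_j=0$ have $s_{ij}=0$ and contribute at most zero. For any other entry, the quadratic part comes from the positive form
\[
\langle x,y\rangle=\lambda_j\int\overline{x(it)}\,y(it)\,w_0\,dt+\lambda_i\int\overline{x(1+it)}\,y(1+it)\,w_1\,dt .
\]
Let $x(\zeta)=(1-e^{-\omega\zeta/2})/(\lambda_i-\lambda_j)$ and $\gamma(\zeta)=\lambda_j(1-e^{\omega\zeta/2})/(\lambda_i-\lambda_j)$. Then $\lambda_j\bar x=\gamma$ on the left line, and $\lambda_i\bar x=1+\gamma$ on the right line. For a scalar trial function $y$, the function $\gamma y/\sin^2(\pi\zeta/2)$ is analytic on $\Sigma$ and decays exponentially. By Cauchy's theorem the two terms containing $\gamma$ cancel. This leaves $\langle x,y\rangle=\int y(1+it)w_1\,dt$.

Completing the square shows that the entry is maximized by $s_{ij}x$. Since $\int e^{ikt}w_1\,dt=k/\sinh k$, the maximum is
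\[
|s_{ij}|^2\int x(1+it)\,w_1\,dt=\frac{|s_{ij}|^2}{\lambda_i-\lambda_j}\Big(1-\frac{\omega}{e^\omega-1}\Big).
\]
The average of this over $(i,j)$ and $(j,i)$ is $|s_{ij}|^2\omega/(2(\lambda_i-\lambda_j))$.
\end{proof}

Fix any Stinespring isometry $V$ and an input $\rho$ with purification $\psi$. Put $\Psi=V\psi$. The state $\rho_B$ has full rank, because every Pauli error has positive probability. For an operator $O$ of Bob or of Eve, define the seminorm
\[
v(O)=\|(I-VV^\dagger)O\Psi\|,\qquad\text{so that}\qquad\|O\Psi\|^2=\|V^\dagger O\Psi\|^2+v(O)^2 .
\]
Let $\cA$ be a $*$-algebra on $B^n$, and let $0\le\eps\le1$. We say that $\rho$ \emph{has $\eps$-lifts on $\cA$} if there are linear maps $\cJ^\circ$ and $\cJ_\zeta$ from $\cA$ to Eve's operators as follows. The map $\cJ^\circ$ preserves Hermiticity, and $\cJ_\zeta$ is bounded and analytic on $\Sigma$. For all $O\in\cA$ with $\|O\|\le1$ and all real $t$,
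\begin{enumerate}[label=(L\arabic*),noitemsep]
\item $\|V^\dagger(\cJ O-O)\Psi\|\le\eps$ and $\|V^\dagger(\cJ O-O)^\dagger\Psi\|\le\eps$ for $\cJ\in\{\cJ^\circ,\cJ_{it},\cJ_{1+it}\}$;
\item $v(\cJ^\circ O)\le5v(O)+\eps$;
\item $v(\cJ_{it}O)\le(1-\tau^3+\ell(t))v(O)+\eps$ and $v((\cJ_{1+it}O)^\dagger)\le(1-\tau^3+\ell(t))v(O^\dagger)+\eps$.
\end{enumerate}
In (L3) Eve gains a little at small $|t|$ and loses at large $|t|$. The next lemma shows that the gain outweighs the loss. The reason is that $\cJ^\circ$ forces $v(f)$ to grow only polynomially in $t$.

\begin{lemma}\label{lem:convex}
Let $\tau$ be small, and suppose $\rho$ has $\eps$-lifts on $\cA$. Let $\xi$ be Hermitian with $-N\rho\le\xi\le N\rho$, and suppose $\rho_B,\xi_B\in\cA$. Let $f$ be given by \eqref{eq:f} for $(\varrho,s)=(\rho_B,\xi_B)$, and let $H$ be the supremum of $\|f(\zeta)\|/|\zeta|$ over the two lines. Then
\[
g_{\rho_B}(\xi_B)\le g_{\rho_E}(\xi_E)+C\eps H(H+N).
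\]
\end{lemma}

\begin{proof}
Each $f(\zeta)$ lies in $\cA$, since it is built from $s$ and the spectral projectors of $\rho_B$. Use $\cJ_\zeta f(\zeta)$ as Eve's trial function. By (L1), the linear term $\Tr[sF_1]$ changes by at most $N\eps\|f(1+it)\|$. For the quadratic terms use (L1), (L3) and $(1-\tau^3+\ell)^2\le1-\tau^3+12\ell$. Lemma~\ref{lem:var} then gives
\begin{equation}\label{eq:gain}
\frac{g_{\rho_E}(\xi_E)-g_{\rho_B}(\xi_B)}2\ge\int(\tau^3-12\ell)\Big[v(f(it))^2w_0+v(f(1+it)^\dagger)^2w_1\Big]dt-C\eps H(H+N).
\end{equation}
Let $I_0=\int_1^2v(f(it))^2dt$. We claim that
\begin{equation}\label{eq:growth}
v(f(it))^2+v(f(1+it)^\dagger)^2\le Ct^4(I_0+\eps^2H^2)\qquad\text{for }|t|\ge1 .
\end{equation}
Assume this for now. On $|t|\le2$ we have $12\ell\le\tau^3/2$, so that range contributes at least $c\tau^3I_0$ to \eqref{eq:gain}. On $|t|>2$ both weights are $O(e^{-\pi|t|})$, so that range contributes at least $-C\tau^4\ln^5(1/\tau)(I_0+\eps^2H^2)$. For small $\tau$ the lemma follows.

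To prove \eqref{eq:growth}, take a Schmidt decomposition $\Psi=\sum_i\sqrt{\lambda_i}\ket i\ket{i'}$ between $B^n$ and the remaining systems. Let $O$ be a Hermitian operator of Bob and $O'$ a Hermitian operator of Eve. The coefficient of $\ket i\ket{j'}$ in $(O-O')\Psi$ is
\[
e_{ij}=O_{ij}\sqrt{\lambda_j}-\sqrt{\lambda_i}\bra{j'}O'\ket{i'} .
\]
It follows that $\sqrt{\lambda_j}\,e_{ij}-\sqrt{\lambda_i}\,\overline{e_{ji}}=(\lambda_j-\lambda_i)O_{ij}$. For $O\in\cA$ choose $O'=\cJ^\circ O$. Cauchy-Schwarz, (L1) and (L2) give
\begin{equation}\label{eq:commute}
\sum_{i,j}|O_{ij}|^2\frac{(\lambda_i-\lambda_j)^2}{\lambda_i+\lambda_j}\le2\|(O-O')\Psi\|^2\le2\big(6v(O)+2\eps\|O\|\big)^2 .
\end{equation}
By \eqref{eq:f}, the operator $if(it)$ is Hermitian. Apply \eqref{eq:commute} to it and integrate over $1\le t\le2$. Since $\int_1^2|1-e^{-i\omega t/2}|^2dt\ge c\min(\omega^2,1)$, we get
\[
I_1:=\sum_{i,j}\frac{|s_{ij}|^2\min(\omega_{ij}^2,1)}{\lambda_i+\lambda_j}\le C(I_0+\eps^2H^2).
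\]

Let $\Gamma$ be the Hermitian operator with $\Gamma_{ij}=s_{ij}/(\lambda_i+\lambda_j)$. Then
\[
(f(\zeta)-\zeta\Gamma)_{ij}=\Gamma_{ij}\big[(1-e^{-\omega\zeta/2})\coth(\omega/2)-\zeta\big].
\]
Let $|t|\ge1$. The bracket is $O(|\omega|t^2)$ if $|\omega|\le1$, and it is $O(|t|+e^{-\omega\Re\zeta/2})$ otherwise. We have $\|O\Psi\|^2=\sum\lambda_j|O_{ij}|^2$ and $\|O^\dagger\Psi\|^2=\sum\lambda_i|O_{ij}|^2$, and also $\lambda_ie^{-\omega}=\lambda_j$. Hence
\[
\|(f(it)-it\Gamma)\Psi\|^2+\|(f(1+it)-(1+it)\Gamma)^\dagger\Psi\|^2\le Ct^4I_1 .
\]
Recall that $v(O)\le\|O\Psi\|$. Using the last display on $1\le t\le2$ gives $v(\Gamma)^2\le C(I_0+I_1)$. Using it again for general $t$ gives \eqref{eq:growth}.
\end{proof}

\section{Optimal Lengths and Rates}

\subsection{Arbitrary Codes of Bounded Length}

\begin{theorem}\label{thm:length}
Consider the independent X-Z channel with $p<p_*$ and $\tau$ small. If $n\le\tau^5e^\Lambda$, then no input to $n$ copies has positive coherent information, and no ensemble has positive private information.
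\end{theorem}

\begin{proof}
The spectrum of $D$ is bounded by $2n\le d$. By \eqref{eq:JL} and Lemma~\ref{lem:L}, the maps $J_{L^\circ}$ and $J_{L_\zeta}$ are $0$-lifts on $L(B^n)$ for every input. Lemma~\ref{lem:convex} shows that $I_c$ is convex on full rank states, and hence on all states by continuity. So \eqref{eq:private} is never positive.
\end{proof}

Let $p_n$ be the supremum of the $p\le1/2$ at which some input of length $n$ has positive coherent information. Define $p_n^{\mathrm{sym}}$ in the same way, using only rank two states in the symmetric subspace.

\begin{corollary}
For the independent X-Z channel, both $p_n$ and $p_n^{\mathrm{sym}}$ equal $p_*-(A^2+o(1))/\ln^2n$ as $n\to\infty$. The same expression is a lower bound on $p_n^{\mathrm{sym}}$ for the 2-Pauli channel, and half of it is a lower bound for the depolarizing channel.
\end{corollary}

\begin{proof}
Fix $0<\alpha<1$ and let $n$ be large. Theorem~\ref{thm:code} applies to all three channels at $\Lambda=(1-\alpha)\ln n$. For the independent X-Z channel, Theorem~\ref{thm:length} applies whenever $\Lambda\ge(1+\alpha)\ln n$, and antidegradability covers $p\ge p_*$. Now use \eqref{eq:A}.
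\end{proof}

\subsection{Symmetric Codes of Arbitrary Length}

When $n$ is large, $D$ takes values far above $d$, and Lemma~\ref{lem:L} no longer gives good lifts. Symmetry repairs this. After a little noise, every bounded permutation invariant observable is very close to one whose components of high degree are tiny.

To state this, let $\boldsymbol\sigma=(X,Y,Z)$ and $\varrho_\br=(I+\br\cdot\boldsymbol\sigma)/2$. For an operator $O$ on $n$ qubits put $\|O\|_\br^2=\Tr[\varrho_\br^{\otimes n}O^\dagger O]$. Expand $O$ in tensor products of $I$ and the three centered operators $\sigma_a-r_aI$. Let $O_j$ collect the terms with exactly $j$ centered factors. This decomposition depends on $\br$. The following lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:approx}
Let $\delta>0$ be sufficiently small, and let $\cD$ be a Pauli channel whose four probabilities are at least $\delta$. For all $n\ge1$ and $K\ge1$ there is a Hermiticity preserving linear map $\cT$ on the permutation invariant operators of $n$ qubits such that, whenever $\|O\|\le1$ and $|\br|\le3/4$,
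\[
\|\cT O-(\cD^\dagger)^{\otimes n}O\|_\br\le(n+1)^Ce^{-c\delta K},\qquad\sum_j64^j\|(\cT O)_j\|_\br\le(n+1)^Ce^{CK/\delta^5}.
\]
\end{lemma}

Recall that $R_M$ is the supremum of $I_c(\rho)/n$ over all $n$ and all states $\rho$ on symmetric spaces with at most $M$ blocks.

\begin{theorem}\label{thm:rate}
Consider the independent X-Z channel with $p<p_*$ and $\tau$ small. For all $n$ and $M$, every ensemble supported on an $M$-block symmetric space of $n$ qubits has private information at most
\begin{equation}\label{eq:main}
(n+1)^{CM}\exp\big(-\tau^{47}e^\Lambda/M\big).
\end{equation}
In particular, the same bound holds for the coherent information of every state on that space. Moreover,
\[
\exp\big(-\tau^{-12}e^\Lambda\big)\le R_1\le R_M\le2\exp\big(-\tau^{49}e^\Lambda/M^2\big).
\]
\end{theorem}

\begin{proof}
\emph{Splitting off some noise.} Write $\cN=\cD\circ\cN'$, where $\cD$ and $\cN'$ are independent X-Z channels and $\cD$ has error probability $\tau^3$. Then $\cD$ satisfies the hypothesis of Lemma~\ref{lem:approx} with $\delta=\tau^6$. The channel $\cN'$ has parameters $\eta'=\eta/(1-2\tau^3)\le3/4$, $\tau\le\tau'\le\tau+O(\tau^2)$ and $\Lambda'=\Lambda+O(1)$.

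Apply Lemmas~\ref{lem:lift} and~\ref{lem:L} to $\cN'$. Call its isometry $V'$, and keep the names $D$, $J$, $L$ and $d$. Thus $d\ge c\tau^4e^\Lambda$. As the isometry $V$ for $\cN^{\otimes n}$, take $V'$ followed by a dilation of $\cD^{\otimes n}$. Eve then holds the environment of $V'$.

Put $K=\delta^6d/M$. If $K<1$, the exponential in \eqref{eq:main} is at least $1/e$ and the bound is trivial. So assume $K\ge1$. Let $\cH$ and $\cA$ be as in (S1) and (S2). Let $\cT$ be the tensor product, over the blocks, of the maps from Lemma~\ref{lem:approx}.

\emph{Constructing the lifts.} Let $\rho$ be a state on $\cH$ with purification $\psi$, and put $\Psi'=V'\psi$. We claim that every $O\in\cA$ with $\|O\|\le1$ satisfies
\begin{equation}\label{eq:two}
\|(\cT O-(\cD^\dagger)^{\otimes n}O)\Psi'\|\le(n+1)^{CM}e^{-c\delta K},\qquad\|8^D(\cT O)\Psi'\|\le(n+1)^{CM}e^{CMK/\delta^5}.
\end{equation}
Both squared norms are positive linear functionals of $\rho$. By (S1), at the cost of a factor $(n+1)^M$ we may assume that $\rho$ is a product of pure tensor powers. By (S2), at the cost of a factor $(n+1)^{3M}$ we may assume that $O$ is a product over the blocks. The output of $\cN'$ on each block is then a tensor power of some $\varrho_\br$ with $|\br|\le3/4$.

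The first bound now follows from Lemma~\ref{lem:approx} by replacing one block at a time. The second norm factors over the blocks. On one block, $(\cT O)_j$ is a sum of operators that act on $j$ qubits each. So $(\cT O)_j\Psi'$ lies in the spectral subspace $D\le2j$, and Lemma~\ref{lem:approx} applies again. This proves \eqref{eq:two}.

Let $\Pi_{>d}$ project onto $D>d$. Since $MK/\delta^5=\delta d$, the second bound gives
\begin{equation}\label{eq:tail}
\|4^D\Pi_{>d}(\cT O)\Psi'\|\le(n+1)^{CM}2^{-d}e^{C\delta d}\le(n+1)^{CM}e^{-c\delta K}.
\end{equation}

Define $\cJ^\circ=J_{L^\circ}\cT$ and $\cJ_\zeta=J_{L_\zeta}\cT$. Condition (L1) follows from \eqref{eq:JL} and the first bound in \eqref{eq:two}, applied to $O$ and $O^\dagger$. For the other two conditions, let $v'$ be the seminorm defined with $V'$. It agrees with $v$ on operators of the environment of $V'$. The Kadison-Schwarz inequality gives $v'((\cD^\dagger)^{\otimes n}O)\le v(O)$, so
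\[
v'(\cT O)\le v(O)+(n+1)^{CM}e^{-c\delta K}.
\]
In \eqref{eq:JL}, use Lemma~\ref{lem:L}(i) and (ii) on the subspace $1\le D\le d$. Use Lemma~\ref{lem:L}(iii) and \eqref{eq:tail} on the subspace $D>d$. This proves (L2) and (L3). Hence every state on $\cH$ has $\eps$-lifts on $\cA$ with
\[
\eps=(n+1)^{CM}\exp(-c\tau^{46}e^\Lambda/M),
\]
provided that this number is at most $1$. If it is not, \eqref{eq:main} is again trivial after enlarging $C$.

\emph{From lifts to entropy.} Let $\Delta=\dim\cH$ and $\beta=\eps^{1/3}$. Replace each state $\rho_x$ of the ensemble by $(1-\beta)\rho_x+\beta I_\cH/\Delta$. Since $|I_c|\le\ln\Delta$, each value of $I_c$ in \eqref{eq:private} changes by at most $h(\beta)+2\beta\ln\Delta$.

Let $\rho$ be any mixture of the new states, and let $\xi$ be a difference of two such mixtures. Then $-N\rho\le\xi\le N\rho$ with $N=\Delta/\beta$. Consequently $s=\xi_B$ satisfies $|s_{ij}|\le N\sqrt{\lambda_i\lambda_j}$. On the two lines, \eqref{eq:f} gives
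\[
|f(\zeta)_{ij}|\le N\,\Big|\frac{1-e^{-\omega\zeta/2}}{2\sinh(\omega/2)}\Big|\le CN|\zeta| .
\]
Choose the eigenbasis of $\rho_B$ to respect the matrix algebras in (S2). They have size at most $\Delta$, so $H\le CN\Delta$. By Lemma~\ref{lem:convex}, the second derivative of $I_c$ in the direction $\xi$ is at least $-C\eps\Delta^4/\beta^2$.

Expand each $I_c(\rho_x)$ around the average state. The first order terms cancel in \eqref{eq:private}. So the private information of the original ensemble is at most
\[
2h(\beta)+4\beta\ln\Delta+C\eps\Delta^4/\beta^2\le C\Delta^4\eps^{1/4}.
\]
For small $\tau$ this proves \eqref{eq:main}.

\emph{Optimizing over the length.} Fix the constant $C$ in \eqref{eq:main}, and let $x=\tau^{47}e^\Lambda/M^2$. We must show $I_c/n\le2e^{-\tau^2x}$. This is clear if $\tau^2x<1$, because $I_c/n\le\ln2<2/e$. Otherwise $\ln M\le\Lambda/2\le3\tau x$.

If $\ln(n+1)\le x/(2C)$, then \eqref{eq:main} gives $I_c\le e^{-x/2}$. If not, the dimension bound gives
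\[
\frac{I_c}{n}\le\frac{M\ln(n+1)}{n}\le\frac{2M}{\sqrt{n+1}}\le2e^{3\tau x-x/(4C)}.
\]
Both cases suffice for small $\tau$. The lower bound on $R_1$ follows from Theorem~\ref{thm:code} with $n=\lceil\tau^{-11}e^\Lambda\rceil$.
\end{proof}

\appendix

\section{Technical Lemmas}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:curve}]
Let $\nu=\tau-\tau^2$ and $T=\pi/(2\nu)$, so that $\pi T=\Lambda+O(1)$. Let $\varphi_0(t)=\cos\nu t$ on $[-T,T]$, and let it vanish elsewhere. Define
\[
\varphi(\zeta)=\int\frac{\varphi_0(t')\,dt'}{2\cos\big(\frac\pi2(\zeta-\frac12-it')\big)} .
\]
For $\zeta\in\Sigma$ with $\Im\zeta=t$, the cosine has argument in $[-\pi/4,\pi/4]$ and modulus at least $\cosh(\pi(t-t')/2)/\sqrt2$. Hence
\begin{equation}\label{eq:phi}
|\arg\varphi|\le\pi/4,\qquad|\varphi(\zeta)|\le C\min\big(1,e^{\pi(T-|t|)/2}\big).
\end{equation}

The function $t\mapsto\varphi(\frac12+it)$ is real, and its Fourier transform is $\hat\varphi_0(k)/\cosh k$. On either boundary line, the transforms of $\Re\varphi$ and $\Im\varphi$ are obtained by multiplying by $\cosh(k/2)$ and $\pm i\sinh(k/2)$. By Plancherel's theorem, on either line,
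\[
\int u_1(\varphi)\,dt=\int|\hat\varphi_0|^2\,\frac{\sinh^2(k/2)-\theta^2\cosh^2(k/2)}{\cosh^2k}\,\frac{dk}{2\pi}
\le\int|\hat\varphi_0|^2\Big(\frac{k^2}4-\theta^2+\theta^2k^2\Big)\frac{dk}{2\pi}.
\]
We have $\int\varphi_0^2=T$, $\int(\varphi_0')^2=\nu^2T$ and $\theta^2=\tau^2/4+O(\tau^4)$. So the right side is $T(-\tau^3/2+O(\tau^4))\le-\tau^2/2$.

Put $a=\tau^4$ and $z_0(\zeta)=\sin(\pi(\zeta-a)/2)\,\varphi(\zeta)$. The squared modulus of the sine cancels the denominator in \eqref{eq:poisson}, so only its phase matters. On the right line, this phase is within an angle $\pi a/2$ of $1$. With \eqref{eq:phi}, this gives $\Re z_0\ge0$ there. On the left line, the phase is within an angle $C\min(1,a+a/|t|)$ of $\pm i$, and $u_0(\pm i\varphi)=u_1(\varphi)$.

Rotating $\varphi$ by an angle $\alpha$ changes $u_j(\varphi)$ by at most $C|\alpha||\varphi|^2$. Taking $j=\Re\zeta$ on each line, we obtain
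\[
\int u_j(z_0)\,d\mu_a\le\frac{\sin\pi a}4\Big(-\tau^2+C\big(aT+a\ln(1/a)\big)\Big)\le-c\tau^6 .
\]
Also, \eqref{eq:phi} gives $\int|z_0|^2d\mu_a\le CaT\le C\tau^3$ and $\sup|z_0|^2\le Ce^\Lambda$. Now set $z=\lambda z_0$ with $\lambda>0$ and $\lambda^2=c'\tau^3e^{-\Lambda}$. Then $\bar u\le\lambda^2(-c+Cc')\tau^6$. A small absolute constant $c'$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
The \emph{symbol} of a permutation invariant operator $P$ is the function $\bz\mapsto\Tr[P\varrho_\bz^{\otimes n}]$ on $\mathbb C^3$. This identifies such operators with polynomials of degree at most $n$. Hermitian operators correspond to real polynomials. We begin with two estimates.

First, suppose the symbol of $P$ is bounded by $B$ on the polydisc of radius $R$ around $\br$. Then
\begin{equation}\label{eq:cauchy}
\|P_j\|_\br\le B\Big(\frac{9j}{nR^2}\Big)^{j/2}.
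\end{equation}
Indeed, each coefficient in $P_j$ is a $j$th derivative of the symbol at $\br$, divided by $j!\binom nj$. By Cauchy's estimate it is at most $BR^{-j}/\binom nj$. Each set of $j$ qubits carries $3^j$ basis operators, each of norm at most $1$. Terms on different sets are orthogonal. So $\|P_j\|_\br^2\le9^jB^2R^{-2j}/\binom nj$, and $\binom nj\ge(n/j)^j$.

Second, suppose $\mathcal E=(1-4\delta)\mathcal E'+4\delta\,\mathcal E''$, where $\mathcal E'$ is a qubit channel and $\mathcal E''$ is a constant channel. Then
\begin{equation}\label{eq:damp}
\|((\mathcal E^\dagger)^{\otimes n}O)_j\|_\br\le e^{-2\delta j}\|O\| .
\end{equation}
To see this, write $\mathrm{Var}_\varrho(P)=\Tr\varrho P^\dagger P-|\Tr\varrho P|^2$ for a single qubit operator $P$. The Kadison-Schwarz inequality and concavity of the variance give
\[
\mathrm{Var}_{\varrho_\br}(\mathcal E^\dagger P)\le(1-4\delta)^2\,\mathrm{Var}_{\mathcal E'(\varrho_\br)}(P)\le(1-4\delta)\,\mathrm{Var}_{\mathcal E(\varrho_\br)}(P).
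\]
So $\mathcal E^\dagger$ fixes $I$, and it maps operators centered in $\mathcal E(\varrho_\br)$ to operators centered in $\varrho_\br$ with norm at most $e^{-2\delta}$. Taking tensor powers of this Hilbert space map gives \eqref{eq:damp}.

The channel $\cD$ has the required form, with $\mathcal E''$ completely depolarizing. So does $\cD_\bh(\varrho)=\cD(\varrho)-\frac12\Tr(\varrho)\,\cD(\bh\cdot\boldsymbol\sigma)$ for every $\bh\in[-\delta,\delta]^3$.

\emph{The map $\cT$.} If $n<K/\delta^5$, take $\cT=(\cD^\dagger)^{\otimes n}$; the claims follow from \eqref{eq:damp}. Otherwise let $\Omega=\sqrt{nK}$. Then
\begin{equation}\label{eq:scales}
\Omega/n=\sqrt{K/n}\le\delta^{5/2},\qquad\Omega\delta^2\ge K/\sqrt\delta .
\end{equation}
Let $O'=(\cD^\dagger)^{\otimes n}O$, and let $y$ be its symbol. For $|\Re\bz|\le0.9$, Cauchy-Schwarz gives
\[
\|\varrho_\bz\|_1^2\le\Tr\big[\varrho_\bz^\dagger\varrho_{\Re\bz}^{-1}\varrho_\bz\big]=1+\frac{|\Im\bz|^2}{1-|\Re\bz|^2},\qquad\text{so}\qquad|y(\bz)|\le e^{3n|\Im\bz|^2}.
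\]
Define
\[
k(h)=\frac{\sin\Omega h}{\pi h}\,e^{-\Omega h^2},\qquad\mathbf k(\bh)=k(h_1)k(h_2)k(h_3),\qquad y_1(\bz)=\int_{\bx\in\mathbb R^3,\ |\bx|\le0.9}\mathbf k(\bz-\bx)\,y(\bx)\,d\bx .
\]
We have $|k(h)|\le\Omega\exp\big(\Omega(|\Im h|+|\Im h|^2-|\Re h|^2)\big)$. So $y_1$ is entire, and $|y_1(\bz)|\le C\Omega^3e^{C\Omega|\Im\bz|}$ for $|\bz|\le8$.

Let $y_2$ be the Taylor polynomial of $y_1$ at $0$ of degree $\lfloor C_0\Omega\rfloor$. For a large constant $C_0$, Cauchy's estimate along complex lines gives $|y_2-y_1|\le e^{-\Omega}$ on $|\bz|\le4$. By \eqref{eq:scales}, the degree of $y_2$ is at most $n$. Define $\cT O$ to be the operator with symbol $y_2$. The map $\cT$ is linear and preserves Hermiticity. We estimate its components in three ranges.

\emph{High degrees.} We have $(\cT O)_j=0$ for $j>C_0\Omega$. For $1\le j\le C_0\Omega$, apply \eqref{eq:cauchy} with $R=j/(C_0\Omega)\le1$. This gives
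\[
\|(\cT O)_j\|_\br\le C\Omega^3(CK/j)^{j/2}.
\]
The term $j=0$ is at most $C\Omega^3$. Summing with weights $64^j$ proves the second claim of the lemma. It also follows that $\|(\cT O)_j\|_\br\le C\Omega^32^{-j}$ for $j>C_1K$, where $C_1$ is a constant.

\emph{Intermediate degrees.} Let
\[
O''=\int_{[-\delta,\delta]^3}\mathbf k(\bh)\,(\cD_\bh^\dagger)^{\otimes n}O\,d\bh,\qquad\text{with symbol}\qquad y_3(\bz)=\int_{[-\delta,\delta]^3}\mathbf k(\bh)\,y(\bz-\bh)\,d\bh .
\]
By \eqref{eq:damp}, $\|O'_j\|_\br\le e^{-2\delta j}$ and $\|O''_j\|_\br\le\Omega^3e^{-2\delta j}$.

Let $\bz$ lie in the polydisc of radius $R_1=6\sqrt{C_1K/n}$ around $\br$. Both $\Omega R_1$ and $nR_1^2$ are $O(K)$. In the integral for $y_1$, discard the points outside the cube $\Re\bz+[-\delta,\delta]^3$. Then shift the three intervals of integration by $i\Im z_a$, one at a time. The result is $y_3(\bz)$. On the discarded set and on the vertical sides, some coordinate has $|\Re(z_a-x_a)|\ge\delta$. Hence, by \eqref{eq:scales},
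\[
|y_1-y_3|\le C\Omega^3e^{CK-\Omega\delta^2}\le C\Omega^3e^{-K}.
\]
The same bound holds for $|y_2-y_3|$. By \eqref{eq:cauchy},
\[
\|(\cT O-O'')_j\|_\br\le C\Omega^3e^{-K}\qquad\text{for }j\le C_1K .
\]

\emph{Low degrees.} Let $R_0=c_0\sqrt{K/n}$ with $c_0=1/200$, so that $\Omega R_0=c_0K$. Suppose $\gamma$ is analytic and bounded by $B$ on the rectangle $|\Re h|\le\delta$, $|\Im h|\le R_0$. In $\int_{-\delta}^\delta k\gamma\,dh$, move the contour slightly off $0$ and split the sine into two exponentials. Push $e^{i\Omega h}$ to the top of the rectangle and $e^{-i\Omega h}$ to the bottom. The pole at $0$ contributes $\gamma(0)$. The horizontal sides contribute at most $C\Omega Be^{-c_0K/2}$. The vertical sides contribute at most $Be^{-K}$, by \eqref{eq:scales}.

Apply this to the three integrals in $y_3$ in turn, for $\bz$ in the polydisc of radius $R_0$ around $\br$. At all points involved, $|y|\le e^{36c_0^2K}\le e^{c_0K/4}$. We get $|y_3-y|\le C\Omega^3e^{-c_0K/4}$. By \eqref{eq:cauchy},
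\[
\|(O''-O')_j\|_\br\le C\Omega^3e^{-c_0K/4}\qquad\text{for }j\le c_0^2K/9 .
\]

For $j>c_0^2K/9$, both $O'_j$ and $O''_j$ have norm at most $\Omega^3e^{-c\delta K}$. Together, the three ranges give $\|(\cT O-O')_j\|_\br\le C\Omega^3e^{-c\delta K}$ for every $j$. Summing over $0\le j\le n$ and using $\Omega\le n$ proves the first claim.
\end{proof}

\end{document}
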